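# Multiagent Value Iteration with Convergence to the Optimal Cost in Linear-Convex Stochastic Control

Claude

*Autonomous unpublished manuscript*

## Abstract

We study discounted control of a linear system by $m$ agents, each choosing a scalar from a bounded interval. The cost per stage is convex with Lipschitz gradient, the system is stable in the discounted sense, and the disturbances are i.i.d. with finite variance. Bertsekas asked under what conditions, or with what variations, agent-by-agent value iteration solves such problems optimally. We show that it is enough for each state also to try controls used at other states, located along the impulse responses of the agents. As the depth and resolution of this search increase, the algorithm converges to the optimal cost from any initial policy, although its iterates need not be convex or even continuous.

If the cost is strongly convex in the control, a fixed depth suffices. Accuracy $\epsilon$ then requires a number of Q-factor evaluations per state that is polynomial in $m$, a condition number, the effective horizon, and $\log(1/\epsilon)$. Approximation errors that are bounded in a weighted sup-norm enter the error bound linearly. For systems with spectral radius at most one and a fixed, large enough bound on the condition number, the least sufficient depth is $(1+o(1))\log m/\log(1/\alpha)$, where $\alpha$ is the discount factor. Finally, for real analytic costs and nondegenerate Gaussian disturbances, an agent-by-agent optimal policy is optimal exactly when its cost function is continuous.

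## 1. MULTIAGENT LINEAR-CONVEX PROBLEM FORMULATION

We consider a discounted dynamic programming (DP) problem whose control has $m\ge2$ components, one for each agent. Bertsekas [Ber20] proposed a value iteration (VI) algorithm that replaces minimization over the joint control by $m$ single-agent minimizations. For finite spaces, and under a uniqueness assumption, he proved that it reaches an agent-by-agent optimal policy, which need not be optimal. He left open which conditions or algorithmic variations would yield an optimal policy, and singled out linear systems with convex costs for further study ([Ber20], Sections 5 and 6).

For a single stage the answer is classical. A coordinatewise minimum of a differentiable convex function over a box is a global minimum, and Radner [Rad62] proved a corresponding result for static teams. The obstacle in DP, identified in [Ber20], is that the function minimized by an agent contains the cost of the current policies. This cost reflects the feedback of all the agents, so it need not inherit convexity or smoothness from the data.

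We will not try to restore these properties. Instead, we enlarge the set of controls compared at each state, so that one iteration does as well as one step of coordinate descent in an associated static team, up to a truncation error. That team is convex and smooth whatever the current policy may be.

Section 2 gives the algorithm and this comparison. Section 3 contains the main result, Prop. 3.2. Section 4 shows that the depth of the enlargement is asymptotically the least possible, and Section 5 gives a condition under which agent-by-agent optimality alone is enough.

*The Model*

The system is
$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad x_k\in\Re^n,\quad u_k\in U=[-1,1]^m,$$
and the cost is $E\sum_{k\ge0}\alpha^kg(x_k,u_k)$, where $\alpha\in(0,1)$. Other bounded intervals reduce to $[-1,1]$ by a change of variables. There are no state constraints. We write $e_\ell$ for the $\ell$th unit vector of $\Re^m$, $b_\ell=Be_\ell$, $|\cdot|$ for the Euclidean norm, and $\mathrm{sp}(A)$ for the spectral radius of $A$. Two assumptions are in force throughout.

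> **Assumption 1.1: (Convexity and Smoothness)** The function $g:\Re^n\times\Re^m\to\Re$ has a gradient that is Lipschitz with constant $L_g>0$. For some $\sigma\ge0$, the function $g(x,u)-\frac\sigma2|u|^2$ is convex in $(x,u)$.

> **Assumption 1.2: (Discounted Stability)** We have $\alpha\,\mathrm{sp}(A)^2<1$. The $w_k$ are i.i.d. with $E|w_k|^2<\infty$.

Deterministic systems are included. We define
$$L=L_g\max_\ell\Big(1+\sum_{j\ge1}\alpha^j|A^{j-1}b_\ell|^2\Big),$$
and when $\sigma>0$, we call $\kappa=L/\sigma\ge1$ the *condition number*.

*The Contractive Framework*

Fix any $\beta$ with $\max\{\alpha,\alpha\,\mathrm{sp}(A)^2\}<\beta<1$. There is a quadratic function $v(x)\ge1+|x|^2$ such that
$$\alpha E\,v(Ax+Bu+w)\le\beta v(x),\qquad x\in\Re^n,\ u\in U.\tag{1.1}$$
To construct it, choose $a>\mathrm{sp}(A)$ and $\zeta>0$ with $\alpha(1+\zeta)a^2\le\beta$, and an inner product norm $|\cdot|_P\ge|\cdot|$ with $|Ax|_P\le a|x|_P$. Since
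$$|Ax+Bu+w|_P^2\le(1+\zeta)a^2|x|_P^2+(1+1/\zeta)|Bu+w|_P^2,$$
the function $v(x)=c+|x|_P^2$ works for large $c$.

Let $\mathcal B$ be the space of Borel functions with $\|J\|=\sup_x|J(x)|/v(x)<\infty$. A *policy* is a Borel function $\mu:\Re^n\to U$. The Q-factors and Bellman operators are
$$H(x,u,J)=g(x,u)+\alpha E\,J(Ax+Bu+w),$$
$$(T_\mu J)(x)=H\big(x,\mu(x),J\big),\qquad (TJ)(x)=\inf_{u\in U}H(x,u,J).$$
Since $g$ grows at most quadratically, the constant
$$\gamma=\frac1{1-\beta}\sup_{x\in\Re^n,\,u\in U}\frac{|g(x,u)|}{v(x)}$$
is finite. By Eq. (1.1), $T_\mu$ is a contraction of modulus $\beta$ on $\mathcal B$, and its fixed point is the cost function $J_\mu$. Following [Ber20], we call $\mu$ *agent-by-agent optimal* if at no state $x$ can $H(x,\mu(x),J_\mu)$ be reduced by a feasible change of one component of $\mu(x)$.

We need the following standard properties of the optimal cost function $J^*$ (see [Ber73] for the basic theory of linear-convex problems).

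> **Proposition 1.1: (Properties of the Optimal Cost)** The function $J^*$ is convex, $\|J^*\|\le\gamma$, and $J^*=TJ^*=T_{\mu^*}J^*$ for some policy $\mu^*$. Moreover, for all $x,h\in\Re^n$,
> $$J^*(x+h)+J^*(x-h)-2J^*(x)\le L_g\sum_{j\ge0}\alpha^j|A^jh|^2.\tag{1.2}$$

**Proof:** Consider the convex functions $J$ with $\|J\|\le\gamma$ that satisfy Eq. (1.2). They form a closed subset of $\mathcal B$ containing $0$.

This set is mapped into itself by $T$. Indeed, $H(x,u,J)$ is finite and jointly convex, so $TJ$ is convex and the infimum is attained. The norm bound follows from Eq. (1.1). Using at $x\pm h$ a control that is minimizing at $x$ gives Eq. (1.2) for $TJ$.

Since $T$ is a contraction on this set, it has a fixed point there. The corresponding Q-factor is continuous and $U$ is compact, so there is a Borel minimizer $\mu^*$. Iterating Bellman's equation and using Eq. (1.1) identifies the fixed point as $J^*$. **Q.E.D.**

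## 2. AGENT-BY-AGENT VALUE ITERATION WITH BORROWED CONTROLS

Suppose that agent $\ell$ adds $s$ to its control at one stage, while all other controls stay as they were. Then $j$ stages later the state is displaced by $sA^{j-1}b_\ell$. A feedback policy reacts to this displacement, and a harmful reaction can make a good change look bad. We therefore allow the agents to apply at $x$ the control they would have applied without the displacement, namely $\mu(x-sA^{j-1}b_\ell)$. We call this a *borrowed control*.

The algorithm has two integer parameters, a *depth* $N\ge1$ and a *resolution* $I\ge0$. Let
$$S=\{0,\pm1,\pm2^{-1},\ldots,\pm2^{-I}\}.$$
The candidate set $C(x,\mu)$ consists of:

(a) The single-agent changes $\mu(x)+se_\ell$ that belong to $U$, for $s\in S$ and $\ell=1,\ldots,m$.

(b) The borrowed controls $\mu(x-sA^{j-1}b_\ell)$, for $s\in S$, $\ell=1,\ldots,m$, and $1\le j\le N-1$.

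Starting from any $J^0\in\mathcal B$ and any policy $\mu^0$, the algorithm sets
$$\mu^{t+1}(x)\in\mathop{\arg\min}_{u\in C(x,\mu^t)}H(x,u,J^t),\qquad J^{t+1}=T_{\mu^{t+1}}J^t.\tag{2.1}$$
Breaking ties in a fixed order makes all iterates Borel. An iteration compares at most $1+2mN(I+1)$ Q-factors per state.

Our analysis covers a wider class of sequences.

> **Definition 2.1: (Run with Errors)** A sequence of functions $J^t\in\mathcal B$ and policies $\mu^t$ is a *run with parameters* $(N,I,\delta)$ if for all $t$ and $x$,
> $$(T_{\mu^{t+1}}J^t)(x)-\delta v(x)\le J^{t+1}(x)\le\min_{u\in C(x,\mu^t)}H(x,u,J^t)+\delta v(x).\tag{2.2}$$

Iteration (2.1) gives a run with $\delta=0$. So does any variant that further reduces $H(x,\cdot,J^t)$ before updating $J^t$, for example by a sweep of single-agent minimizations with Borel selections. A positive $\delta$ allows for inexact Q-factors and for fitting $J^{t+1}$ with an approximation architecture. A run remains a run if we decrease the parameters $N$ or $I$, or increase $\delta$.

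Reusing solutions from neighboring states is an old heuristic in numerical DP; see, e.g., Atkeson [Atk94]. The particular states in (b) are chosen to make the following comparison possible.

*The Associated Static Team*

Fix an initial state $x$. A *plan* is a sequence $\mathbf u=(u_0,\ldots,u_{N-1})$, where $u_k$ is a $U$-valued Borel function of $(w_0,\ldots,w_{k-1})$. Let $x_0=x,x_1,\ldots,x_N$ be its trajectory, and define
$$\phi(\mathbf u)=\sum_{k=0}^{N-1}\alpha^kg(x_k,u_k)+\alpha^NJ^*(x_N),\qquad \Phi(\mathbf u)=E\,\phi(\mathbf u).$$
For every plan, Eq. (1.1) gives
$$\alpha^kE\,v(x_k)\le\beta^kv(x),\qquad E|\phi(\mathbf u)|\le\gamma v(x).\tag{2.3}$$
By Bellman's equation, $\Phi(\mathbf u)\ge J^*(x)$, with equality for the plan $\mathbf u^*$ generated by $\mu^*$.

Minimizing $\Phi$ is a static team problem with $mN$ members, one for each entry $u_{k,\ell}$. Passing to controls that depend on the disturbances is a familiar device in team theory [HoC72] and in robust control [GKM06]. We use it only in the analysis.

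A *one-shot deviation* from $\mathbf u$ is a plan obtained by adding to a single entry $u_{k,\ell}$ a step $s(w_0,\ldots,w_{k-1})\in S$. All other entries remain the same functions of the disturbances.

Throughout, we write
$$M_t=\|J^t-J^*\|,\qquad \bar\delta=\frac{\delta}{1-\beta}.$$

> **Proposition 2.1: (Comparison with the Static Team)** Consider a run with parameters $(N,I,\delta)$, a state $x$, and $t\ge N$. Let $\mathbf u$ be the plan defined by $u_k=\mu^{t-k}(x_k)$. Then
> $$J^t(x)\ge\Phi(\mathbf u)-(\beta^NM_{t-N}+\bar\delta)v(x),\tag{2.4}$$
> and for every one-shot deviation $\mathbf u'$ from $\mathbf u$,
> $$J^{t+1}(x)\le\Phi(\mathbf u')+(\beta^NM_{t+1-N}+\bar\delta)v(x).\tag{2.5}$$

**Proof:** The left inequality of Eq. (2.2) gives
$$J^{t-i}(x_i)\ge H(x_i,u_i,J^{t-i-1})-\delta v(x_i),\qquad i=0,\ldots,N-1.$$
Multiply by $\alpha^i$, take expectations, and add. By Eq. (2.3), the errors total at most $\bar\delta v(x)$, and replacing the terminal function $J^{t-N}$ by $J^*$ costs at most $\beta^NM_{t-N}v(x)$. This proves Eq. (2.4).

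Now let $\mathbf u'$ add $s$ to $u_{k,\ell}$, and let $x_i'$ be its trajectory under the same disturbances. We claim that
$$u_i'\in C(x_i',\mu^{t-i}),\qquad i=0,\ldots,N-1.$$
For $i\le k$ we have $x_i'=x_i$, and $u'_i$ is a candidate of type (a). For $i>k$ we have $x_i'=x_i+sA^{i-k-1}b_\ell$, so
$$u_i'=\mu^{t-i}(x_i)=\mu^{t-i}\big(x_i'-sA^{i-k-1}b_\ell\big),$$
which is a candidate of type (b). The right inequality of Eq. (2.2) therefore gives
$$J^{t+1-i}(x_i')\le H(x_i',u_i',J^{t-i})+\delta v(x_i').$$
Adding as before yields Eq. (2.5). **Q.E.D.**

The proof uses no regularity of $J^t$ or $\mu^t$ beyond measurability and the growth bound. The shift of one iteration between Eqs. (2.4) and (2.5) is essential. The policies that produced $J^t$ are exactly those from which controls are borrowed in producing $J^{t+1}$.

## 3. CONVERGENCE TO THE OPTIMAL COST

We first show that a poor plan always has a good one-shot deviation. The argument adapts the usual estimate for coordinate descent (see Nesterov [Nes12]) to random entries and a finite set of steps. For $\tau\in(0,1]$, let
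$$\rho=\frac{\tau}{2mN},\qquad \theta=\frac{2m\max\{L\tau-\sigma,0\}}{1-\alpha}.$$
If $\sigma>0$, the choice $\tau=1/\kappa$ makes $\theta=0$.

> **Proposition 3.1: (Descent in the Static Team)** For every state $x$ and plan $\mathbf u$, there is a one-shot deviation $\mathbf u'$ with
> $$\Phi(\mathbf u')-J^*(x)\le(1-\rho)\big(\Phi(\mathbf u)-J^*(x)\big)+\big(\rho\theta+2^{-I}(\gamma+L)\big)v(x).$$

**Proof:** For fixed disturbances, view $\phi$ as a function on $\Re^{mN}$. The states are affine in the controls, so $\phi-\frac\sigma2\sum_k\alpha^k|u_k|^2$ is convex.

Changing $u_{k,\ell}$ by $s$ changes $x_{k+j}$ by $sA^{j-1}b_\ell$. By Assumption 1.1 and Eq. (1.2), the second difference of $\phi$ along this coordinate, with step $s$, is at most $\alpha^kLs^2$. Thus along each coordinate line, $\phi$ is convex and becomes concave after subtraction of $\alpha^kLs^2/2$. It follows that the partial derivatives $\partial_{k,\ell}\phi$ exist, so the convex function $\phi$ is differentiable. With $e_{k,\ell}$ denoting the coordinate vector, we also have
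$$0\le\phi(\mathbf u+se_{k,\ell})-\phi(\mathbf u)-s\,\partial_{k,\ell}\phi(\mathbf u)\le\tfrac12\alpha^kLs^2.\tag{3.1}$$

Take $s=-1$ where $u_{k,\ell}\ge0$ and $s=1$ elsewhere. This gives a plan, so Eqs. (2.3) and (3.1) imply
$$E|\partial_{k,\ell}\phi(\mathbf u)|\le(2\gamma+L/2)\,v(x).\tag{3.2}$$
We may therefore define
$$G_{k,\ell}=\alpha^{-k}E\big[\partial_{k,\ell}\phi(\mathbf u)\mid w_0,\ldots,w_{k-1}\big],\qquad q_{k,\ell}(s)=G_{k,\ell}s+\tfrac12Ls^2.$$
By Eq. (3.1), a one-shot deviation with step $s$ at $(k,\ell)$ changes $\Phi$ by at most $\alpha^kE\,q_{k,\ell}(s)$.

Let
$$d_k=u_k^*-u_k,\qquad \Delta=\Phi(\mathbf u)-J^*(x),\qquad D=\sum_k\alpha^kE|d_k|^2\le\frac{4m}{1-\alpha}.$$
Since $d_k$ is a function of $w_0,\ldots,w_{k-1}$, taking expectations in the gradient inequality for $\phi$ gives
$$\sum_{k,\ell}\alpha^kE[G_{k,\ell}d_{k,\ell}]\le-\Delta-\tfrac12\sigma D.\tag{3.3}$$

For each $(k,\ell)$, put $z=\tau d_{k,\ell}$, so that $|z|\le2$. We choose a step $s_{k,\ell}$ as follows.

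- If $|z|\ge2^{-I}$ and $q_{k,\ell}(z)<0$, let $s_{k,\ell}$ be the element of $S$ of largest magnitude with $s_{k,\ell}/z\in[1/2,1]$. Since $q_{k,\ell}$ is convex and vanishes at $0$, we have $q_{k,\ell}(s_{k,\ell})\le q_{k,\ell}(z)/2$.
- Otherwise let $s_{k,\ell}=0$. In this case $q_{k,\ell}(z)\ge-2^{-I}|G_{k,\ell}|$.

In both cases,
$$q_{k,\ell}(s_{k,\ell})\le\tfrac12q_{k,\ell}(z)+\tfrac12\,2^{-I}|G_{k,\ell}|.$$
The step depends only on $w_0,\ldots,w_{k-1}$, and it moves $u_{k,\ell}$ toward $u^*_{k,\ell}$ without passing it. Hence it defines a one-shot deviation $\mathbf u^{k,\ell}$. Adding, and using Eqs. (3.2) and (3.3), we obtain
$$\sum_{k,\ell}\big(\Phi(\mathbf u^{k,\ell})-\Phi(\mathbf u)\big)\le-\frac\tau2\Delta+\frac\tau4(L\tau-\sigma)D+mN2^{-I}(\gamma+L)v(x).$$
At least one of the $mN$ terms is no larger than their average. Since $v\ge1$, the result follows. **Q.E.D.**

We can now prove the main result.

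> **Proposition 3.2: (Global Error Bound)** Let Assumptions 1.1 and 1.2 hold, and let $\tau\in(0,1]$ and $N$ satisfy
> $$16\,mN\beta^N\le\tau.\tag{3.4}$$
> Then every run with parameters $(N,I,\delta)$ satisfies, for all $t\ge0$,
> $$\|J^t-J^*\|\le\Big(1-\frac{\tau}{4mN}\Big)^{t-N}\overline M+\frac{4mN}{\tau}\Big(\frac{2\delta}{1-\beta}+2^{-I}(\gamma+L)\Big)+2\theta,\tag{3.5}$$
> where $\overline M=\|J^0\|+2\gamma+\bar\delta$. For $t\ge1$, its policies satisfy
> $$\|J_{\mu^t}-J^*\|\le\frac{\|J^t-J^*\|+\beta\|J^{t-1}-J^*\|+\delta}{1-\beta}.\tag{3.6}$$

**Proof:** Let $t\ge N$, fix $x$, and let $\mathbf u$ be the plan of Prop. 2.1. By Eq. (2.4),
$$\Phi(\mathbf u)-J^*(x)\le(M_t+\beta^NM_{t-N}+\bar\delta)v(x).$$
Apply Eq. (2.5) to the deviation given by Prop. 3.1. With
$$\eta=2\bar\delta+2^{-I}(\gamma+L)+\rho\theta,$$
we obtain
$$\frac{J^{t+1}(x)-J^*(x)}{v(x)}\le(1-\rho)M_t+\beta^N(M_{t-N}+M_{t+1-N})+\eta.$$
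In the other direction, Eq. (2.4) with $t+1$ in place of $t$, together with $\Phi\ge J^*(x)$, bounds the same ratio below by $-\beta^NM_{t+1-N}-\bar\delta$. Therefore
$$M_{t+1}\le(1-\rho)M_t+\beta^N(M_{t-N}+M_{t+1-N})+\eta,\qquad t\ge N.\tag{3.7}$$

Let $\lambda=1-\rho/2$. Equation (3.5) states that $M_t\le\lambda^{t-N}\overline M+2\eta/\rho$, and we prove this by induction. From Eq. (2.2),
$$\|J^{t+1}\|\le(1-\beta)\gamma+\beta\|J^t\|+\delta.$$
Hence $\|J^t\|\le\|J^0\|+\gamma+\bar\delta$ and $M_t\le\overline M$ for all $t$. This settles the case $t\le N$.

For the induction step, note that $\beta^N\le\rho/8$ by Eq. (3.4), and that $\lambda^N\ge1-N\rho/2\ge1/2$. Substituting the induction hypothesis in Eq. (3.7) gives
$$\begin{aligned}M_{t+1}&\le(1-\rho+2\beta^N\lambda^{-N})\lambda^{t-N}\overline M+(1-\rho+2\beta^N)\frac{2\eta}\rho+\eta\\&\le\lambda^{t+1-N}\overline M+\frac{2\eta}\rho.\end{aligned}$$

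Finally, Eq. (2.2) implies
$$0\le T_{\mu^t}J^*-J^*\le T_{\mu^t}J^{t-1}+\beta M_{t-1}v-J^*\le(M_t+\beta M_{t-1}+\delta)v.$$
Since $\|J_{\mu^t}-J^*\|\le\|T_{\mu^t}J^*-J^*\|/(1-\beta)$, Eq. (3.6) follows. **Q.E.D.**

> **Proposition 3.3: (Convergence and Computational Requirements)** Let Assumptions 1.1 and 1.2 hold, and start iteration (2.1) from any $J^0\in\mathcal B$ and any policy.
>
> (a) If the depth and the resolution tend to infinity with $t$, then $J^t$ and $J_{\mu^t}$ converge to $J^*$ in norm. If $\sigma>0$, the depth may instead be fixed at any $N$ with $16\kappa mN\beta^N\le1$.
>
> (b) Let $\sigma>0$, fix such an $N$, and let $0<\epsilon\le\overline M$. If $2^I\ge8\kappa mN(\gamma+L)/\epsilon$, then $\|J^t-J^*\|\le\epsilon$ for all
> $$t\ge N+4\kappa mN\log(2\overline M/\epsilon).$$

**Proof:** (a) Fix $\tau$, choose $N$ satisfying Eq. (3.4), and fix $I$. A tail of the sequence is a run with parameters $(N,I,0)$. Apply Eq. (3.5) to this tail and let $I\to\infty$, to obtain $\limsup_tM_t\le2\theta$. Now let $\tau\to0$. In the fixed depth case, take $\tau=1/\kappa$ instead. Equation (3.6) gives the assertion about the policies.

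(b) With $\tau=1/\kappa$, each of the two nonzero terms of Eq. (3.5) is at most $\epsilon/2$. **Q.E.D.**

In part (b) we may take $N=O\big((1-\beta)^{-1}\log(\kappa m/(1-\beta))\big)$. The work per iteration is then linear in $m$ up to logarithmic factors. The total number of Q-factors per state is
$$\frac{\kappa m^2}{(1-\beta)^2}$$
times a polynomial in the logarithms of $m$, $\kappa$, $1/(1-\beta)$, and $(\overline M+\gamma+L)/\epsilon$. The contraction rate in Eq. (3.5) has no dependence on the disturbance distribution, and no explicit dependence on $n$.

When $\sigma=0$, we may take $\tau$ of order $\epsilon(1-\alpha)/(mL)$. The number of iterations is then of order $m^2L/\big((1-\alpha)(1-\beta)\epsilon\big)$, again up to logarithmic factors.

*Relation to Other Optimality Guarantees*

The closest guarantees known to us require favorable structure of the Q-factors encountered along the way. For linear-quadratic problems with linear policies, this structure is automatic (Fazel et al. [FGK18]). Bhandari and Russo [BhR24] assume that the one-step improvement problem has no suboptimal stationary points, for every policy in the class. In the multiagent setting, Dou, Kuba, and Yang [DKY22] use additive rewards and transitions, and Tkachuk et al. [TBK23] use linearly represented Q-factors for all policies together with a maximization oracle. Another route to optimality augments the state with information on the choices of preceding agents [Ber19], [MNG26], at the price of a much larger state space. Proposition 3.2 imposes no convexity or smoothness on the Q-factors encountered, and keeps the original state space.

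If $J^t$ were exactly convex, the joint minimization in standard VI would be a convex program. Approximation errors generally destroy this property, and the usual error bounds for approximate VI [BeT96] presuppose a nearly global minimization. Known guarantees for minimizing approximately convex functions [BLN15] multiply the error by a factor that grows with $m$, and a direct application would compound this factor at each iteration. In Eq. (3.5) the errors may have any shape, and they do not compound.

## 4. THE REQUIRED DEPTH

We now show that the logarithmic depth in Prop. 3.3 is necessary. The construction uses the stick-and-carrot idea from repeated games (Abreu [Abr86]), with the penalty delayed until it is out of reach of the borrowed controls.

> **Proposition 4.1: (Failure at Insufficient Depth)** Let $m\alpha^N>1$. There is a deterministic problem satisfying Assumptions 1.1 and 1.2, with quadratic $g$, $\mathrm{sp}(A)=0$, and $\kappa\le1/(1-\alpha)$, and a nonoptimal policy $\mu$, such that iteration (2.1) of depth $N$ started at $(J_\mu,\mu)$ remains there, at every resolution.

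**Proof:** Let the state be $x=(z_1,\ldots,z_N)$ with $z_j\in\Re^m$, and let the next state be $(u,z_1,\ldots,z_{N-1})$. With $\mathbf 1=(1,\ldots,1)$, set
$$g(x,u)=\tfrac14|u+\mathbf 1|^2.$$
Then $J^*=0$, $\sigma=L_g=1/2$, and $\kappa\le1/(1-\alpha)$.

Let $Z=\{\mathbf 1,-\mathbf 1\}$, and let $\chi$ be the indicator function of the complement of $Z$. Define $\mu(x)=-\mathbf 1$ if $z_N\in Z$, and $\mu(x)=\mathbf 1$ otherwise. Since $\mu$ applies only controls in $Z$,
$$J_\mu(x)=m\sum_{j=1}^N\alpha^{N-j}\chi(z_j),$$
so $\mu$ is not optimal. Up to a term independent of $u$,
$$H(x,u,J_\mu)=\tfrac14|u+\mathbf 1|^2+m\alpha^N\chi(u).$$
A feasible change of one component of $\pm\mathbf 1$ saves at most $1$ in the first term and adds $m\alpha^N>1$ to the second. Thus every single-agent change is strictly worse than $\mu(x)$.

For $j\le N-1$, the vector $A^{j-1}b_\ell$ affects only $z_j$. Hence every borrowed control equals $\mu(x)$, and the iteration does not move. **Q.E.D.**

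For $N=1$, the algorithm of [Ber20] also remains at $(J_\mu,\mu)$, so some modification of it is unavoidable.

Now fix $\alpha$ and $\kappa_0\ge1/(1-\alpha)$, and consider the problems with $\mathrm{sp}(A)\le1$ and $\kappa\le\kappa_0$. For these, $\beta$ may be taken arbitrarily close to $\alpha$, and the resulting norms are all equivalent. By Props. 3.3(a) and 4.1, with resolution tending to infinity:

- Depth $N$ guarantees convergence to $J^*$ if $16\kappa_0mN\alpha^N<1$.
- Depth $N$ does not guarantee it if $m\alpha^N>1$.

The least sufficient depth for this class is therefore
$$\big(1+o(1)\big)\frac{\log m}{\log(1/\alpha)}\qquad\text{as }m\to\infty.$$

## 5. CONDITIONS FOR OPTIMALITY WITHOUT BORROWING

The policy of Prop. 4.1 has a discontinuous cost function. We will show that with analytic costs and Gaussian disturbances, this is the only way in which an agent-by-agent optimal policy can fail to be optimal.

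For differentiable policies, the chain rule relates stationarity in DP to stationarity over control sequences; see Kim et al. [KDB24] for finite horizon results of this kind. Here the policy is only Borel, and the chain rule is not available.

We use instead the sets and functions that are *definable* in the o-minimal structure $\Re_{\rm an}$. These include everything described by first order formulas in polynomials and in real analytic functions restricted to compact boxes. We need the following facts (see van den Dries and Miller [DrM96]).

(i) A definable subset of $\Re$ is a finite union of points and intervals.

(ii) A definable family of nonempty sets has a definable selection.

(iii) A definable function of one variable is continuously differentiable outside a finite set.

(iv) Suppose that a definable subset of $[0,1]\times\Re$ has finite vertical sections. After removal of finitely many points from $[0,1]$, over each remaining interval the set is a finite union of disjoint graphs of continuous definable functions.

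> **Proposition 5.1: (Continuity Criterion for Optimality)** Let Assumptions 1.1 and 1.2 hold, let $g$ be real analytic, and let $w$ be Gaussian with nonsingular covariance. An agent-by-agent optimal policy $\mu$ is optimal if and only if $J_\mu$ is continuous. In particular, every continuous agent-by-agent optimal policy is optimal.

**Proof:** Necessity holds because $J^*$ is finite and convex. Define
$$V(y)=E\,J_\mu(y+w),\qquad Q(x,u)=g(x,u)+\alpha V(Ax+Bu).$$
The Gaussian convolution of a polynomially bounded Borel function is real analytic, so $V$ and $Q$ are real analytic. Since $J_\mu(x)=Q(x,\mu(x))$, continuity of $\mu$ implies continuity of $J_\mu$.

Assume now that $J_\mu$ is continuous. Call $u\in U$ *stationary at* $x$ if
$$\nabla_uQ(x,u)\cdot(u'-u)\ge0\qquad\text{for all }u'\in U.\tag{5.1}$$
Because $U$ is a box, agent-by-agent optimality makes $\mu(x)$ stationary at $x$. Let $p(x)=\nabla_xQ(x,u)|_{u=\mu(x)}$. The key step is the formula
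$$J_\mu(x+h)-J_\mu(x)=\int_0^1p(x+sh)\cdot h\,ds.\tag{5.2}$$

To prove it, fix $x$ and $h$, and set $q(s,u)=Q(x+sh,u)$ and $f(s)=J_\mu(x+sh)$. Let $\Sigma$ be the definable set of pairs $(s,u)\in[0,1]\times U$ with $u$ stationary at $x+sh$. If $c\mapsto(s(c),u(c))$ is a differentiable curve in $\Sigma$, then Eq. (5.1), applied on both sides of $c$, gives $\nabla_uq\cdot\dot u=0$. Hence
$$\frac d{dc}\,q\big(s(c),u(c)\big)=\partial_sq\big(s(c),u(c)\big)\,\dot s(c).\tag{5.3}$$

For fixed $s$, the set $\{q(s,u)\mid(s,u)\in\Sigma\}$ is finite. Otherwise it would contain an interval by (i). Then (ii) and (iii) would give a differentiable curve $(s,u(c))$ in $\Sigma$ with $q(s,u(c))=c$, contradicting Eq. (5.3).

Thus (iv) applies to $\{(s,q(s,u))\mid(s,u)\in\Sigma\}$, which contains the graph of $f$. Being continuous, $f$ follows a single one of the disjoint graphs over each interval. Therefore $f$ is definable.

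Consider the points $s$ where $f$ is differentiable and some $(s,u)\in\Sigma$ has $q(s,u)=f(s)$ but $\partial_sq(s,u)\ne f'(s)$. They form a definable set. By (ii), (iii), and Eq. (5.3), this set contains no interval, so it is finite. Hence $f'(s)=p(x+sh)\cdot h$ for all but finitely many $s$. This derivative is bounded and $f$ is continuous, so Eq. (5.2) follows.

Next we bound the growth of $p$. Let $(x_k,u_k)$ and $(x_k^*,u_k^*)$ be generated from $x$ by $\mu$ and $\mu^*$ under the same disturbances. Put $\xi_k=x_k^*-x_k$ and $d_k=u_k^*-u_k$. Since $\xi_0=0$, $\xi_{k+1}=A\xi_k+Bd_k$, and $d_k$ is bounded, the choice of $\beta$ gives
$$\alpha^k\big(|\xi_k|^2+|d_k|^2\big)\le C\beta^k,\tag{5.4}$$
where $C$ denotes various constants independent of $x$ and $k$. By convexity, Eq. (1.1), and the Cauchy–Schwarz inequality,
$$0\le J_\mu(x)-J^*(x)\le\sum_k\alpha^kE\Big[|\nabla g(x_k,u_k)|\big(|\xi_k|+|d_k|\big)\Big]\le C\sqrt{v(x)}.$$
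Thus $V$ is the sum of a convex function of quadratic growth and the Gaussian convolution of a function of linear growth. Both have gradients of linear growth, so $|p|\le C\sqrt v$. We may therefore take expectations in Eq. (5.2), with $y+w$ in place of $x$. Since $E\,p(y+w)$ is continuous in $y$, this gives
$$\nabla V(y)=E\,p(y+w).\tag{5.5}$$

Finally, convexity of $g$, the definition of $Q$, and Eqs. (5.1) and (5.5) yield
$$\begin{aligned}g(x_k^*,u_k^*)-g(x_k,u_k)&\ge p(x_k)\cdot\xi_k+\nabla_uQ(x_k,u_k)\cdot d_k-\alpha\nabla V(Ax_k+Bu_k)\cdot\xi_{k+1}\\&\ge p(x_k)\cdot\xi_k-\alpha E\big[p(x_{k+1})\cdot\xi_{k+1}\mid w_0,\ldots,w_{k-1}\big].\end{aligned}$$
Here we used the fact that $\xi_{k+1}$ does not depend on $w_k$. Multiply by $\alpha^k$, take expectations, and add over $k<K$. The right side telescopes to $-\alpha^KE[p(x_K)\cdot\xi_K]$, whose magnitude is at most $C\beta^K\sqrt{v(x)}$ by Eqs. (1.1) and (5.4). Letting $K\to\infty$ gives $J^*(x)\ge J_\mu(x)$. **Q.E.D.**

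*The Continuity Condition Cannot Be Dropped*

Let $\alpha m>1$, let $g=\frac14|u+\mathbf 1|^2$, and let the next state be $u+w$, where $w$ has independent $N(0,\nu^2)$ components. Let $F$ be the standard normal distribution function, and choose $c>0$ with $\alpha mF(c)^m>1$. For $\nu<1/c$, let $Z$ be the union of the set $\{x\mid x\ge(1-c\nu)\mathbf 1\}$ and its negative. Let $\mu=-\mathbf 1$ on $Z$ and $\mu=\mathbf 1$ elsewhere.

By symmetry, $J_\mu$ is constant on $Z$ and larger by $m$ off $Z$, whereas $J^*=0$. A single-agent change of size $s\in(0,2]$ saves at most $\min\{s,1\}$ in $g$. It raises the expected discounted future cost by at least
$$\psi(s/\nu)-\alpha ms\,F(c-2/\nu)/\nu,\qquad\text{where }\ \psi(z)=\alpha mF(c)^{m-1}\big(F(c)-F(c-z)\big).$$
The function $\psi$ is increasing, with $\psi(0)=0$, $\psi'(0)>0$, and $\psi(\infty)>1$. Hence there is $a>1$ such that $\psi(s/\nu)\ge a\min\{s,1\}$ for all small $\nu$. The subtracted term is $o(1)\min\{s,1\}$ as $\nu\to0$. For small $\nu$, the policy $\mu$ is therefore agent-by-agent optimal but not optimal.

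## 6. CONCLUDING REMARKS

We have shown that, for smooth linear-convex problems with box constraints and discounted stability, borrowed controls make agent-by-agent VI globally convergent. With strong convexity in the control, the work per iteration is nearly linear in the number of agents, and the number of iterations is logarithmic in the accuracy. The reason is that each iteration competes with every one-shot deviation in a convex static team, so the shape of the iterates plays no role.

As in [Ber20], we have counted Q-factors per state. Our results do not remove the difficulty of representing costs and policies on a high-dimensional state space, although Prop. 3.2 quantifies the effect of errors that satisfy Eq. (2.2). They also do not cover state constraints, coupled control constraints, or nondifferentiable costs.

The proof of Prop. 2.1 uses linearity only to locate the state that would have occurred without a deviation. In a finite-state problem with a common control set, one can borrow from every state. It would be interesting to find the discrete problem classes for which this transfers a static optimality guarantee to DP.
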